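# A Short Proof of the Topology-Switching Criterion for Stealthy Attack Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahrami and Jafarnejadsani gave three conditions on a topology switch that limit which zero-dynamics and covert attacks can stay hidden from the central observer of a connected, undirected, second-order consensus network. This paper gives a short, self-contained proof of their theorem. One left inverse, together with uniqueness for linear differential equations, shows that the residual is unchanged exactly when the positions stay in the kernel of the Laplacian change. The spectral theorem then shows that every unbounded zero-dynamics attack alters the residual, unless the attack-free positions and velocities already agree. As in the original proof, that kernel is assumed to consist of the vectors that are constant on each connected group of switched links. Examples show that the result is false without this assumption or this meaning of consensus. The necessity clause of the original statement is shown to hold vacuously.

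## I. Introduction

An attacker who knows the model of a networked control system can move its state while the measurements look normal. A zero-dynamics attack (ZDA) excites a motion that the sensors do not see, and a covert attack subtracts its own effect from the sensor data. Both need an accurate model, so a defender can respond by changing the communication graph. In the scheme of Bahrami and Jafarnejadsani [1], local observers trigger such a change and a central observer looks for the resulting mismatch. Their main result, [1, Th. III.3], describes the attacks that survive the switch. This paper proves that result by a more direct route.

*Literature review:* Modifying a system to reveal a ZDA goes back to [2]. Topology switching in second-order networks was developed in [3], which uses the components of the graph of switched links, and in [4]. The proof in [1, App. D] stacks derivatives of the residual using a block Toeplitz matrix of Markov parameters. It then block-diagonalizes the Laplacian change, expands a matrix pencil for the ZDA, and refers to the proof of [4, Th. 2] for the spectral step. The theorem is applied to aerial vehicles in [5]. We know of no other proof of it.

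Both ideas used below have precedents. Eliminating an unknown input by a left inverse is the standard device behind unknown-input observers [6]. It is used in [1] for the local observers, but not for this theorem. The description of invisible topology changes by common eigenvectors is a form of the Popov–Belevitch–Hautus test. For unforced networks it appears in [7] and, with consensus states factored out, in [8, Prop. 6]. We prove the versions we need.

*Statement of contributions:* First, we reduce the theorem to two lemmas of a few lines each, which serve both attack types. The argument needs no Markov parameters, relabeling of agents, or result from [4]. It never differentiates the attack signal, and it works on an arbitrarily short window after the switch. Second, we make explicit two points on which the original proof relies: the kernel of the Laplacian change consists of the vectors constant on each group of switched links, and "consensus" means agreement of the attack-free positions and velocities. The printed statement is false if either is dropped. Third, we prove the necessity clause of [1] as worded, and show that the three conditions are not necessary for detecting ZDAs alone.

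Section II sets up the model, Section III states the results, Section IV gives the examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Preliminaries

**Notation.** The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $I_{\mathcal F}$ has the columns $e_i$, $i\in\mathcal F$. For a position trajectory $x$, the state is $\mathbf x=\operatorname{col}(x,\dot x)$, and likewise for $\bar x$ and $\tilde x$.

**Graph theory.** Let $\mathcal G_1$ and $\mathcal G_q$ be undirected graphs on $\mathcal V=\{1,\dots,N\}$, with nonnegative weights $a^1_{ij},a^q_{ij}$ and Laplacians $\mathcal L_1,\mathcal L_q$. Put
$$\Delta=\mathcal L_q-\mathcal L_1 .$$
A link is *switched* if $a^q_{ij}\ne a^1_{ij}$. The switched links form connected components with node sets $\mathcal D_1,\mathcal D_2,\dots$, each of size at least two. A vector that is constant on each $\mathcal D_c$ lies in $\ker\Delta$.

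**Systems theory.** Besides the spectral theorem for symmetric matrices, we use two elementary facts. A linear differential equation has a unique solution with given initial data. The functions $t^ke^{st}$, for distinct pairs $(k,s)$, are linearly independent on every interval. We call $s$ the *exponent* of such a function.

### B. Problem Statement

**System model.** The closed-loop network of [1] is
$$\ddot x+\gamma\dot x+\alpha\mathcal L_{\sigma(t)}x=I_{\mathcal F}\mathbf u_a,\qquad \mathbf y=\mathbf C\mathbf x-\mathbf u_s. \tag{1}$$
Here $\mathcal F$ is the set of compromised agents and $\mathbf C=\operatorname{diag}\{C_{\rm x},C_{\rm v}\}$. The rows of $C_{\rm x}$ and $C_{\rm v}$ are the vectors $e_i^\top$ of the agents whose position or velocity, respectively, is monitored. We write $S=\operatorname{col}(C_{\rm x},C_{\rm v})$.

**Communication topology switching.** The mode is $\sigma=1$ on $[0,t_1)$ and $\sigma=q$ on $J=[t_1,t_2)$, where $t_1<t_2\le\infty$. The case treated in [1] is $t_2=\infty$, with switched links inside clusters. Clusters play no role here.

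**Adversary model.** From a time $t_a\in[0,t_1)$ onward, the attacker runs the normal-mode model
$$\ddot{\tilde x}+\gamma\dot{\tilde x}+\alpha\mathcal L_1\tilde x=I_{\mathcal F}\mathbf u_a,\qquad \mathbf u_s=\mathbf C\tilde{\mathbf x}. \tag{2}$$
All signals in (2) are zero before $t_a$.

- In a *covert attack*, $\tilde{\mathbf x}(t_a)=0$ and $\mathbf u_a$ is any locally integrable signal, possibly produced by feedback.
- In a *ZDA*, $t_a=0$, $\tilde x(t)=\operatorname{Re}(\xi e^{\lambda_0t})$ for some $\xi\in\mathbb C^N$ and $\lambda_0\in\mathbb C$, and $\mathbf u_s=\mathbf C\tilde{\mathbf x}\equiv0$.

The *attack-free trajectory* $\bar x$ is the solution of
$$\ddot{\bar x}+\gamma\dot{\bar x}+\alpha\mathcal L_1\bar x=0 \tag{3}$$
that equals $x-\tilde x$ on $[0,t_1]$. Thus $\mathbf y=\mathbf C\bar{\mathbf x}$ before the switch. Diagonalizing $\mathcal L_1$ shows that the exponents of $\bar x$ are among the *poles*, that is, the roots of $s^2+\gamma s+\alpha\mu$ with $\mu$ an eigenvalue of $\mathcal L_1$.

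**Assumption 1 (Network and attack).** The gains $\alpha,\gamma$ are positive, $\mathcal G_1$ is connected, and $\Delta\neq0$. The exponent $\lambda_0$ of a ZDA is not a pole.

The poles for $\mu=0$ are $0$ and $-\gamma$, and those for $\mu>0$ have negative real part. Hence $\bar x_i-\bar x_j\to0$ for all $i,j$. The ZDAs of [1, Prop. II.4] are unbounded, so $\operatorname{Re}\lambda_0>0$ and all of them are covered.

**Assumption 2 (Kernel of the switch).** Every vector in $\ker\Delta$ is constant on each $\mathcal D_c$.

This property is used in [1, App. D] without being listed as a hypothesis. It holds when the weight changes within each component have a single sign, because the corresponding block of $\Delta$ has quadratic form $\sum_{i<j}(a^q_{ij}-a^1_{ij})(z_i-z_j)^2$. With mixed signs it can fail (cf. [9] and Example 2).

**Centralized observer.** Let $\mathbf A_1$ be the state matrix of (3) and let $\mathbf H$ be any gain. The observer keeps the normal-mode model:
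$$\dot{\hat{\mathbf x}}=\mathbf A_1\hat{\mathbf x}+\mathbf H\mathbf r_0,\qquad \mathbf r_0=\mathbf y-\mathbf C\hat{\mathbf x},\qquad \hat{\mathbf x}(0)=0. \tag{4}$$

**Definition II.1 (Undetectable attack).** An attack is *undetectable* if, on $[0,t_2)$, the residual $\mathbf r_0$ equals the residual that (4) produces from the attack-free output $\mathbf C\bar{\mathbf x}$. Otherwise it is *detectable*.

This is the criterion of [1, App. D], where detection means that the switch affects the residual. No threshold is involved. By (4), each of the signals $\mathbf y$ and $\mathbf r_0$ determines $\hat{\mathbf x}$, and hence the other signal. So an attack is undetectable exactly when
$$\mathbf y=\mathbf C\bar{\mathbf x}\quad\text{on }J. \tag{5}$$

**Definition II.2 (Consensus).** The attack-free system is *at consensus* if $\bar x(t_a)$ and $\dot{\bar x}(t_a)$ are multiples of $\mathbf 1$.

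By uniqueness, this means $\bar x=c(t)\mathbf 1$ with $\ddot c+\gamma\dot c=0$. The property therefore holds at one time if and only if it holds at all times. It is the condition at which the proof in [1] arrives, and which is there called the consensus equilibrium.

**Problem 1 (Attacks that survive a switch).** Determine which ZDAs and covert attacks are undetectable.

## III. Attack Detectability Analysis

Let $\mathcal U_q$ be an orthogonal matrix of eigenvectors of $\mathcal L_q$, with first column $\mathbf 1/\sqrt N$.

**Theorem III.1 (Detectability after a switch).** *Let Assumptions 1 and 2 hold, and suppose that*

*(i) $\operatorname{Im}\Delta\cap\ker S=\{0\}$;*

*(ii) the eigenvalues of $\mathcal L_q$ are simple;*

*(iii) $[\mathcal U_q]_{i\ell}\ne[\mathcal U_q]_{j\ell}$ for every $\ell\ge2$ and all distinct $i,j$ in the same $\mathcal D_c$.*

*Then the following hold.*

*(a) A ZDA or covert attack is undetectable if and only if $x(t)$ is constant on each $\mathcal D_c$ for all $t\in J$.*

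*(b) For either type of attack, any two of these properties imply the third:*

- *the attack is undetectable;*
- *$\tilde x(t)$ is constant on each $\mathcal D_c$ for all $t\in J$;*
- *the attack-free system is at consensus.*

*If $t_2=\infty$, undetectability alone gives $\tilde x_i-\tilde x_j\to0$ for $i,j$ in the same $\mathcal D_c$.*

*(c) A ZDA is undetectable if and only if the attack-free system is at consensus and $\tilde x_i\equiv0$ on $J$ for every $i\in\bigcup_c\mathcal D_c$. In particular, every ZDA launched while the attack-free system is not at consensus is detectable.*

*Proof:* See Appendix B. ∎

Conditions (i)–(iii) are those of [1], where the trivial intersection is written $\emptyset$ and $i\ne j$ is implicit. The next result does not use them.

**Proposition III.2 (No switch excludes all covert attacks).** *Let Assumption 1 hold and let the attack-free system be at consensus. For every switch and every nonempty $\mathcal F$, there is an undetectable covert attack that displaces all agents on $J$ by the same nonzero amount.*

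*Proof:* See Appendix C. ∎

**Remark 1 (Correspondence with the original statement).** The theorem in [1] has two clauses.

The sufficiency clause says that (i)–(iii) expose every ZDA launched away from consensus. This is the last sentence of (c).

The other clause says that undetectable ZDAs and covert attacks are impossible *only if* (i)–(iii) hold. Proposition III.2 proves this implication by showing that its premise never holds. What [1, App. D] derives in support of the clause is a list of the attacks that can survive under (i)–(iii). For ZDAs that list is (c). For covert attacks it has two cases: the switched agents have identical trajectories, or they are unaffected and the attack-free system is at consensus. These are covered by (a) and (b), together with their converses.

**Remark 2 (Arbitrary weight changes).** Conditions (ii) and (iii) are used only to obtain
$$\text{every eigenvector of }\mathcal L_q\text{ in }\ker\Delta\text{ is a multiple of }\mathbf 1. \tag{6}$$
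Under Assumption 1, (i) and (6), without Assumption 2, the same proof shows that a ZDA is undetectable exactly when $\Delta\tilde x\equiv0$ and the attack-free system is at consensus.

## IV. Examples

In all three examples only the velocity of agent 1 is monitored. Put
$$P(s)=(s^2+\gamma s)I+\alpha\mathcal L_1. \tag{7}$$
Any real $\xi\neq0$ with $\xi_1=0$ and any $\lambda_0$ define a ZDA, with $\mathcal F$ the support of $P(\lambda_0)\xi$. By Lemma A.1 below, an attack is undetectable whenever $\Delta(\bar x+\tilde x)\equiv0$.

**Example 1 (The meaning of consensus and the exponent).** Let $\mathcal G_1$ be the path 1–2–3 with unit weights, and let the switch double the weight of link $(1,2)$. Then $\Delta=(e_1-e_2)(e_1-e_2)^\top$, so Assumption 2 and (i) hold. The eigenvalues of $\mathcal L_q$ are $0$ and $3\pm\sqrt3$, which gives (ii). If $\mathcal L_qz=\mu z$ with $\mu\ne0$ and $z_1=z_2$, the first row gives $z_1=z_2=0$, and then $z\perp\mathbf 1$ gives $z=0$. So (iii) holds.

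Take $\tilde x=e^{\lambda_0t}e_3$ with $\lambda_0>0$, and $\bar x=e^{-\gamma t}\mathbf 1$. This ZDA is undetectable, although neither $\mathbf x(0)$ nor $\bar{\mathbf x}(0)$ is an equilibrium and the true positions disagree. Consensus must therefore be read as in Definition II.2.

The condition on $\lambda_0$ cannot be dropped either. If $\lambda_0^2+\gamma\lambda_0+\alpha=0$, take $\xi=(0,1,1)^\top$ and $\bar x=\operatorname{Re}(e^{\lambda_0t})(1,0,-1)^\top$. Then $\bar x+\tilde x$ is a multiple of $(1,1,0)^\top\in\ker\Delta$. This decaying attack is undetectable away from consensus.

**Example 2 (Assumption 2 is needed).** The vectors $\mathbf 1$, $z=(2,1,-3)^\top$ and $w=(4,-5,1)^\top$ are orthogonal. Set
$$\mathcal L_1=10zz^\top+ww^\top,\qquad \mathcal L_q=10zz^\top+2ww^\top .$$
These are Laplacians, with weights $(a_{12},a_{13},a_{23})$ equal to $(0,56,35)$ and $(20,52,40)$. Condition (i) holds because $\Delta=ww^\top$ and $w_1\ne0$. The eigenvalues of $\mathcal L_q$ are $0,84,140$, and each of $z,w$ has distinct entries, so (ii) and (iii) hold.

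Take $\tilde x=e^{\lambda_0t}(z-2\cdot\mathbf 1)$ with $\lambda_0>0$ and $\lambda_0^2+\gamma\lambda_0=140\alpha$, so that $\mathcal F=\{1,3\}$. Let $\bar x=c(t)z$ be a nonzero solution of (3). Both trajectories lie in $\ker\Delta$, so this unbounded ZDA is undetectable away from consensus.

**Example 3 (The conditions are not necessary for ZDA detection).** Let $\mathcal G_1$ be the path 1–2–3–4 and $\mathcal G_q$ the star centered at 1, both with unit weights. Then $\mathcal D_1=\mathcal V$ and $\ker\Delta=\operatorname{span}\{\mathbf 1\}$. Condition (i) fails because $\Delta$ has rank three. Condition (ii) fails because $\mathcal L_q$ has eigenvalues $0,1,1,4$. Condition (iii) fails at the eigenvector $(3,-1,-1,-1)^\top$ of the simple eigenvalue $4$.

Suppose a ZDA is undetectable, so that $\dot x_1=\dot{\bar x}_1$ on $J$. The exponents of $x$ on $J$ are among $\lambda_0$, its conjugate, and the roots of $s^2+\gamma s+\alpha\mu$ for $\mu\in\{0,1,4\}$. The nonzero eigenvalues of $\mathcal L_1$ are $2$ and $2\pm\sqrt2$, and their eigenvectors have nonzero first entry. If any of these three modes were present in $\bar x$, then $\dot{\bar x}_1$ would have an exponent that $\dot x_1$ lacks. Hence $\bar x$ is at consensus. Every ZDA launched away from consensus is thus detectable, although all three conditions fail.

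## V. Conclusions

Under Assumptions 1 and 2, the detectability theorem of [1] follows from two observations. Condition (i) makes the residual unchanged exactly when the positions stay in $\ker\Delta$. Conditions (ii) and (iii) leave consensus as the only attack-free motion in that kernel. The results concern exact equality of residuals, and the size of the residual change relative to a noise threshold is not estimated here.

## Appendix A: Two Lemmas

Both lemmas are stated under Assumption 1. Neither uses Assumption 2.

**Lemma A.1 (When the switch is invisible).** *Under (i), the following are equivalent:*

1. *the attack is undetectable;*
2. *$\Delta x\equiv0$ on $J$;*
3. *$\Delta(\bar x+\tilde x)\equiv0$ on $J$.*

*Statements 2 and 3 each imply statement 1 even without (i).*

*Proof:* Let $p=x-\bar x-\tilde x$. Subtracting (2) and (3) from (1) gives, on $J$,
$$\ddot p+\gamma\dot p+\alpha\mathcal L_1p=-\alpha\Delta x,\qquad p(t_1)=\dot p(t_1)=0, \tag{8}$$
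and $\mathbf y-\mathbf C\bar{\mathbf x}=\operatorname{col}(C_{\rm x}p,\,C_{\rm v}\dot p)$. If $p\equiv0$, all three statements follow from (5) and (8).

It remains to show that each statement gives $\Delta x=Mp$ for a constant matrix $M$. Then (8) is homogeneous with zero initial data, and so $p\equiv0$.

Statement 2 gives $M=0$, and statement 3 gives $M=\Delta$. Under statement 1 we have $C_{\rm x}p\equiv0$ and $C_{\rm v}\dot p\equiv0$, hence $Sp\equiv0$ because $p(t_1)=0$. Applying $S$ to (8) leaves
$$S\Delta x=-S\mathcal L_1p .$$
By (i), $S$ is injective on $\operatorname{Im}\Delta$, so some matrix $K$ satisfies $KS\Delta=\Delta$. Thus $M=-KS\mathcal L_1$ works. ∎

**Lemma A.2 (Attack-free motions in the kernel).** *Under (6), $\Delta\bar x\equiv0$ on $J$ if and only if the attack-free system is at consensus.*

*Proof:* Suppose that $W=\operatorname{span}\{\bar x(t):t\in J\}$ lies in $\ker\Delta$. The derivatives of a curve in $W$ also lie in $W$, so (3) gives $\mathcal L_1W\subseteq W$. Since $\mathcal L_q=\mathcal L_1$ on $W$, the symmetric matrix $\mathcal L_q$ preserves $W$. Hence $W$ is spanned by eigenvectors of $\mathcal L_q$, and (6) gives $W\subseteq\operatorname{span}\{\mathbf 1\}$. This is consensus. The converse follows from $\Delta\mathbf 1=0$. ∎

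## Appendix B: Proof of Theorem III.1

We first check (6). By (ii), an eigenvector of $\mathcal L_q$ is a multiple of a column of $\mathcal U_q$. If it lies in $\ker\Delta$, it is constant on $\mathcal D_1$ by Assumption 2. By (iii), the column must be the first. So both lemmas apply.

*(a)* This is the equivalence of statements 1 and 2 in Lemma A.1, combined with Assumption 2.

*(b)* By the two lemmas and Assumption 2, the three properties say respectively that
$$\Delta(\bar x+\tilde x)\equiv0,\qquad \Delta\tilde x\equiv0,\qquad \Delta\bar x\equiv0\qquad\text{on }J.$$
Any two of these imply the third. For $t_2=\infty$, the first gives $\tilde x_i-\tilde x_j=\bar x_j-\bar x_i\to0$ within each $\mathcal D_c$.

*(c)* An undetectable ZDA satisfies $\Delta\tilde x=-\Delta\bar x$ on $J$. Neither $\lambda_0$ nor its conjugate is a pole, so the two sides share no exponent and both vanish. Hence the attack-free system is at consensus, and $\tilde x(t)$ is constant on each $\mathcal D_c$.

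For $i\in\mathcal D_c$, the vector $\Delta e_i$ is nonzero and supported in $\mathcal D_c$. By (i), $S\Delta e_i\ne0$, so $\mathcal D_c$ contains a monitored agent $k$. Since $\mathbf C\tilde{\mathbf x}\equiv0$, the function $\tilde x_k$ is constant in time, and it is zero because $\lambda_0\neq0$. Therefore $\tilde x$ vanishes on $\mathcal D_c$. The converse follows from (b). ∎

## Appendix C: Proof of Proposition III.2

We parametrize a trajectory by a free scalar function, a standard device (cf. [10]). Choose a smooth $\phi$ with $\phi=0$ for $t\le t_a$ and $\phi=1$ for $t\ge t_1$. With $P$ as in (7), $D=d/dt$ and $b=I_{\mathcal F}\mathbf 1$, set
$$\tilde x=\operatorname{adj}P(D)\,b\,\phi,\qquad \mathbf u_a=\big(\det P(D)\,\phi\big)\mathbf 1 .$$
The identity $P\operatorname{adj}P=(\det P)I$ gives (2), and $\tilde{\mathbf x}(t_a)=0$. So this is a covert attack.

On $J$ we have $\tilde x=\operatorname{adj}(\alpha\mathcal L_1)b$. Since $\mathcal L_1$ is symmetric with kernel $\operatorname{span}\{\mathbf 1\}$, this adjugate is a nonzero multiple of $\mathbf 1\mathbf 1^\top$. Thus $\tilde x$ is a fixed nonzero multiple of $\mathbf 1$ on $J$, and $\Delta(\bar x+\tilde x)\equiv0$ there. By the part of Lemma A.1 that does not use (i), the attack is undetectable, and the proof of that lemma gives $x=\bar x+\tilde x$. ∎

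## References

[1] M. Bahrami and H. Jafarnejadsani, "Privacy-preserving stealthy attack detection in multi-agent control systems," in *Proc. IEEE Conference on Decision and Control*, 2021. Numbering follows arXiv:2109.14094.

[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "Revealing stealthy attacks in control systems," in *Proc. 50th Allerton Conference*, 2012, pp. 1806–1813.

[3] Y. Mao, E. Akyol, and Z. Zhang, "Strategic topology switching for security, Part II: Detection & switching topologies," arXiv:1711.11181.

[4] Y. Mao, H. Jafarnejadsani, P. Zhao, E. Akyol, and N. Hovakimyan, "Novel stealthy attack and defense strategies for networked control systems," *IEEE Transactions on Automatic Control*, vol. 65, no. 9, 2020.

[5] R. Bahrami and H. Jafarnejadsani, "Detection of stealthy adversaries for networked unmanned aerial vehicles," arXiv:2202.09661, 2022.

[6] J. Chen, R. J. Patton, and H.-Y. Zhang, "Design of unknown input observers and robust fault detection filters," *International Journal of Control*, vol. 63, no. 1, pp. 85–105, 1996.

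[7] G. Battistelli and P. Tesi, "Detecting topology variations in dynamical networks," arXiv:1504.04122, 2015.

[8] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304, 2026.

[9] D. Zelazo and M. Bürger, "On the definiteness of the weighted Laplacian and its connection to effective resistance," arXiv:1408.2187, 2014.

[10] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.
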